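\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rad}{\operatorname{Rad}}
\newcommand{\eps}{\varepsilon}

\title{Sharp Dimension-Free Approximation Rates and\\ A Priori Estimates for Networks of Bounded Path Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The a priori estimates for ResNet and DenseNet use a path norm in which each nonlinearity on a path costs a factor $c$, but they cover only two-layer target functions. We determine the dimension-free approximation rate for the whole unit ball of this norm, over ReLU networks on arbitrary directed acyclic graphs. Uniformly in $1\le c\le3$, the number $N$ of neurons that is necessary and sufficient for accuracy $\eps$ satisfies
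\[
\log N\asymp\log\frac1\eps\cdot\log\min\Big\{\frac c{c-1},\frac1\eps\Big\}.
\]
Hence every $c>1$ gives a polynomial rate, and with it an a priori estimate for targets of unlimited depth. For the ordinary path norm, $c=1$, no polynomial rate holds for any architecture: the optimal error is $\exp(-\Theta(\sqrt{\log N}))$. The upper bound rests on an iteration that evaluates any network of path norm one with $O(\log(1/\eps))$ linear solves, whatever its size and depth.
\end{abstract}

\section{Introduction}

An a priori estimate bounds the population risk of a trained network in terms of the target function alone. It has an approximation term, which decays with the number of neurons, and an estimation term, which decays with the number of samples. The aim is to make both essentially independent of the input dimension. Following Barron~\cite{barron}, this was achieved for two-layer networks by E, Ma and Wu~\cite{emw} and for ResNet by E, Ma and Wang~\cite{emwang}. Li, Luo and Ma~\cite{llm} extended the analysis to networks on directed acyclic graphs (DAGs), with DenseNet included. They control the estimation error by a \emph{weighted path norm}, which charges a factor $c=3$ for each nonlinearity on a path.

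Two questions remain. The first concerns the targets. The hypothesis space in \cite{llm} contains networks of every depth, but the target must be a Barron function, that is, a limit of two-layer networks. The natural targets are all functions of bounded norm. For a target with $L$ hidden layers and ordinary path norm one, the approximation theorem of E and Wojtowytsch~\cite{ew} uses about $(L/\eps)^{2L}$ neurons, and so gives no rate that is uniform in the depth. Better rates are known when one also controls how the path weights spread over each layer~\cite{bk}, or under norms of Frobenius type~\cite{chen}. The path norm bounds neither quantity.

The second question concerns the weight. It is noted in \cite{llm} that the factor $3$ comes from the analysis, and that it has been lowered to $2$ for ResNet. The ordinary path norm~\cite{nts} has $c=1$. Its unit ball has Rademacher complexity growing at most like the square root of the depth, up to logarithms~\cite{grs,bk,gonon,nn}. One might therefore expect that the weight can be dropped from the theory.

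In this paper we answer both questions. Let $H=c/(c-1)$. Every network of weighted path norm one, of any size and in any dimension, can be approximated to accuracy $\eps$ with
\[
(1/\eps)^{O(\log\min\{H,\,1/\eps\})}
\]
neurons (Theorem~\ref{thm:upper}). The exponent is optimal up to an absolute constant (Theorem~\ref{thm:lower}). So the factor $3$ may be replaced by any $c>1$, and the a priori estimate then extends to all targets of bounded norm, with a polynomial rate (Theorem~\ref{thm:apriori}). It cannot be replaced by $1$, because $\exp(\Theta(\log^2(1/\eps)))$ neurons are then needed. To our knowledge this is the first superpolynomial lower bound for approximating the path norm ball by networks with unrestricted depth and weights.

The upper bound has two steps. We first replace the nested nonlinearities of the target, however many there are, by $O(\log(1/\eps))$ linear systems on its graph. We then solve these systems by random walks, as in the method of von Neumann and Ulam~\cite{fl}, combined with multilevel Monte Carlo~\cite{heinrich,giles}. Multilevel estimators were turned into networks in \cite{hjkn}. For optimal stopping, Chen and Goldberg~\cite{cg} gave a scheme whose nesting depth, of order $1/\eps$, does not depend on the horizon. The lower bound uses a tree in which the input decides at which level the nonlinearity acts. A small network reads its input through few linear forms, and these are fixed before the level is known.

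Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:iter} presents a normal form for networks and the iteration. The main results are stated in Section~\ref{sec:main}. They are proved in Section~\ref{sec:proofs}, where we also apply them to DenseNet. Section~\ref{sec:concl} concludes, and the appendix proves the propositions of Section~\ref{sec:iter}.

\section{Preliminaries}\label{sec:prelim}

Let $\Omega=[0,1]^d$, $\sigma(z)=\max\{z,0\}$ and $\T(z)=\min\{\sigma(z),1\}$. To include biases, we append the coordinate $x_0=1$ to every input $x$. Functions, products and inequalities of vectors are understood entrywise, and $\one$ is the vector of ones. For a matrix $P$ we write $|P|$, $P^+$ and $P^-$ for the entrywise absolute value, positive part and negative part. The letter $C$ and the symbols $O$, $\Theta$, $\lesssim$, $\asymp$ refer to absolute constants, and $C$ may change from line to line.

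\subsection{Feedforward Neural Networks}

A \emph{network with $N$ neurons} is given by
\begin{equation}\label{eq:net}
h_v=\sigma\Big(A_v\cdot x+\sum_{u<v}W_{vu}h_u\Big)\quad(v=1,\dots,N),\qquad
f(x;\theta)=a\cdot x+\sum_vb_vh_v ,
\end{equation}
with $\theta=(A,W,a,b)$. All shortcut connections are allowed. A nonlinear weighted DAG in the sense of \cite{llm} takes this form once its linear nodes are eliminated. The number $N$ is then its number $N_{\mathrm{non}}$ of nonlinear edges, and the elimination does not increase the norm defined below. Note that \eqref{eq:net} depends on $x$ only through the $N+1$ affine forms $A_v\cdot x$ and $a\cdot x$.

\subsection{Weighted Path Norm and Rademacher Complexity}

\begin{defi}[Weighted path norm]
For $c\ge1$, let $\|\theta\|_c$ be the sum, over all paths from an input to the output, of the product of the absolute weights on the path times $c^{\,\#\{\text{neurons on the path}\}}$. Equivalently,
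\[
\pi_v=c\Big(\|A_v\|_1+\sum_{u<v}|W_{vu}|\pi_u\Big),\qquad
\|\theta\|_c=\|a\|_1+\sum_v|b_v|\pi_v .
\]
Let $\F_c$ be the set of functions $f(\cdot\,;\theta)$ on $\Omega$ with $\|\theta\|_c\le1$, where $N$ is arbitrary. Let $\overline\F_c$ be its uniform closure. We call $H=c/(c-1)\in(1,\infty]$ the \emph{horizon}.
\end{defi}

The set $\F_c$ shrinks as $c$ grows. It is convex and symmetric, it contains $x_0,\dots,x_d$, and it is closed under $f\mapsto\sigma(f)/c$. For $1\le c\le 3$ we have $H\ge3/2$.

\begin{defi}[Rademacher complexity]
For a sample $S=\{x^{(1)},\dots,x^{(n)}\}$ and independent uniform signs $\tau_i$, put $\Rad_S(\F)=\frac1n\E\sup_{f\in\F}\sum_i\tau_if(x^{(i)})$.
\end{defi}

\section{Normal Form and Fixed Point Iteration}\label{sec:iter}

The three propositions of this section are proved in Appendix~\ref{app}.

\subsection{Normalized Adjacency Matrix}

\begin{prop}[Normal form]\label{prop:normal}
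Every $f\in\F_c$ can be written as $f=a\cdot x+b\cdot V$ with $\|a\|_1+c\|b\|_1\le1$, where
\begin{equation}\label{eq:normal}
V=\sigma(g+PV),\qquad g=Ax,\qquad \|A_v\|_1+c\,(|P|\one)_v\le1\ \text{ for all }v,
\end{equation}
and $P$ is strictly lower triangular. We may also arrange that $f=V_{v_+}-V_{v_-}$ for two neurons $v_\pm$.
\end{prop}

It follows by induction on $v$ that $0\le V\le\one$ and $\|(I-P)^{-1}g\|_\infty\le1$ on $\Omega$. The row sums of $|P|$ are at most $1/c=1-1/H$. Hence a random walk with transition probabilities $|P_{vu}|$ visits at most $H$ neurons on average. At accuracy $\eps$, the horizon need not be more than polynomial in $1/\eps$.

\begin{prop}[Reduction to a finite horizon]\label{prop:horizon}
Let $0<\eta\le1/2$, and let $c$ have horizon $\eta^{-3}$. Every $f\in\F_1$ is within uniform distance $2\eta$ of $\F_c$.
\end{prop}

\subsection{An Iteration Whose Rate Does Not Depend on the Graph}

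The fixed point iteration of \cite{llm} evaluates \eqref{eq:normal} in a number of steps proportional to the depth. We use a different one. Put $K^*=V-g-PV$, the amount that the activation adds to its argument. Then \eqref{eq:normal} is the linear complementarity problem
\[
V\ge0,\qquad K^*\ge0,\qquad VK^*=0.
\]
Our iterates $U^t$ have a nonnegative residual $K^t=U^t-g-PU^t$ and stay above a slowly rising floor $-\eta_t$.

\begin{defi}[Iteration]
Let $\eta_t=(599/600)^t$ and $\gamma_t=\eta_t/100$. Start from $U^0=(I-P)^{-1}g$ and $K^0=0$. Given $U^t$ and $K^t$, set
\begin{equation}\label{eq:gates}
\alpha^t=\T\Big(3-\frac{U^t+\eta_t}{\gamma_t}\Big),\qquad
\beta^t=\T\Big(\frac{K^t}{2\gamma_t}\Big).
\end{equation}
Let $w^t$ solve the triangular linear system
\begin{equation}\label{eq:linear}
w^t=\alpha^t+(1-\alpha^t)\big(-\beta^t+(1-\beta^t)\,Pw^t\big),
\end{equation}
and put
\begin{equation}\label{eq:update}
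U^{t+1}=U^t+\gamma_tw^t,\qquad K^{t+1}=K^t+\gamma_t(w^t-Pw^t).
\end{equation}
\end{defi}

The gate $\alpha$ lifts the neurons that are close to the floor, and the gate $\beta$ removes residual from the others. Moving a constraint gradually and scaling steps by the current slack are classical devices~\cite{cps,dikin}. What we need is that the rate is an absolute constant.

\begin{prop}[Convergence]\label{prop:iter}
For every system \eqref{eq:normal} with $c\ge1$, every $x\in\Omega$ and every $t\ge0$,
\[
\|U^t-V\|_\infty\le2\,(599/600)^t .
\]
\end{prop}

\section{Main Results}\label{sec:main}

\subsection{Setup}

The optimal dimension-free approximation error with $N$ neurons is
\[
\mathcal E_c(N)=\sup_{d,\ \D,\ f\in\F_c}\ \inf_{\tilde f}\ \|f-\tilde f\|_{L^2(\D)} .
\]
Here $\D$ ranges over the probability distributions on $\Omega$, and $\tilde f$ over the networks with at most $N$ neurons and arbitrary weights. We put
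\[
\Lambda_c(\eps)=\log\frac1\eps\cdot\log\min\Big\{H,\frac1\eps\Big\},\qquad
r_c(N)=\max\Big\{\sqrt{\log N},\ \frac{\log N}{\log H}\Big\}.
\]

In the learning problem we observe a target $f^*:\Omega\to[0,1]$ on a sample $S$ of $n$ independent points from $\D$. As in \cite{llm}, the loss of $f$ at $x$ is $\frac12(\T f(x)-f^*(x))^2$. Its mean over $S$ is the empirical risk $R_S(f)$, and its mean under $\D$ is the population risk $R_\D(f)$.

\subsection{Main Theorems}

Throughout this subsection $1\le c\le3$. No constant depends on $c$ or $d$.

\begin{thm}[Approximation error]\label{thm:upper}
For every $f\in\F_c$ and $0<\eps\le1/2$ there is a random network $\tilde f$ with at most $\exp(C\Lambda_c(\eps))$ neurons such that
\[
\E\,(\tilde f(x)-f(x))^2\le\eps^2\qquad\text{for every }x\in\Omega .
\]
In particular, for every $\D$ some realization satisfies $\|\tilde f-f\|_{L^2(\D)}\le\eps$.
\end{thm}

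\begin{thm}[Lower bound]\label{thm:lower}
There is an absolute constant $\eps_0>0$ such that for $0<\eps\le\eps_0$ there are a dimension $d$ with $\log d\le C/\eps$, a distribution $\D$, and a function $f\in\F_c$ with values in $[0,1]$, with the following property. If $\tilde f$ is a measurable function of $N+1$ affine forms in $x$ and $\|\tilde f-f\|_{L^2(\D)}\le\eps$, then
\[
N\ge\exp(\Lambda_c(\eps)/C).
\]
This applies to every network with $N$ neurons, whatever its graph, weights and activation.
\end{thm}

\begin{cor}[Sharp rate]\label{cor:rate}
For all $N$ above an absolute constant $N_0$,
\[
\exp(-Cr_c(N))\le\mathcal E_c(N)\le\exp(-r_c(N)/C).
\]
Thus $\mathcal E_1(N)=\exp(-\Theta(\sqrt{\log N}))$. For $c>1$, $\mathcal E_c(N)=N^{-\Theta(1/\log H)}$ once $\log N\ge\log^2H$.
\end{cor}

\begin{thm}[A priori estimate]\label{thm:apriori}
Let $Q\ge1$, $f^*\in Q\overline\F_c$ and $N\ge N_0$. Choose any $\hat f\in Q\F_c$ with $R_S(\hat f)\le1/n$. Compress it by Theorem~\ref{thm:upper} to a random network $\tilde f$ with at most $N$ neurons. Then for any $\delta\in(0,1)$, with probability at least $1-\delta$ over $S$,
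\[
\E\,R_\D(\tilde f)\lesssim Q^2e^{-r_c(N)/C}
+Q\Big(\min\Big\{\sqrt{\frac Hn},\ n^{-1/5}\Big\}+\sqrt{\frac{\log(2d)}n}\Big)
+\sqrt{\frac{\log(1/\delta)}n},
\]
where the expectation is over the compression.
\end{thm}

\begin{rmk}
For $c=3$ the first term is a fixed negative power of $N$, and the other terms have the same order as in \cite{llm}. The target may now be any limit of deep networks of bounded norm. By Theorem~\ref{thm:lower}, no estimator with $N$ neurons can improve the dependence of the first term on $N$, apart from the value of $C$, however large $n$ is.
\end{rmk}

\section{Proof of Theorems and Applications}\label{sec:proofs}

\subsection{Approximation Error}

We use the following result of Yarotsky~\cite[Proposition 3]{yarotsky}. For $0<\xi<1/2$, a network with $O(\log(1/\xi))$ neurons approximates the product of two numbers in $[-2,2]$ to within $\xi$. Linear combinations cost no neurons in \eqref{eq:net}.

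Fix a system \eqref{eq:normal} with $c>1$. Write $X^t_v(x)=(U^t_v,K^t_v)\in\R^2$, and let $|\cdot|$ be the Euclidean norm on $\R^2$.

\begin{lem}\label{lem:mlmc}
Let $B=C_1H^5$, where $C_1$ is a large absolute constant. For all $t\ge0$, all $v$ and all $0<\delta\le1$ there is a random network $\hat X$ with two outputs such that $\E|\hat X(x)-X_v^t(x)|^2\le\delta^2$ for every $x\in\Omega$. Its expected number of neurons is at most $B^t\delta^{-3}$.
\end{lem}

\begin{proof}
For $t=0$ the function $X^0_v$ is affine and needs no neurons. Assume the claim for $t$.

\emph{Step 1: the update as an expectation.} Start a random walk at $v_0=v$. From $v_i$ it moves to $u$ with probability $|P_{v_iu}|$, and it stops with the remaining probability, which is at least $1/H$. Call the path $v_0,\dots,v_\ell$, and let $s_i$ be the sign of $P_{v_{i-1}v_i}$. The law of the path does not depend on $x$, and
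\[
\E(\ell+1)\le H,\qquad\E(\ell+1)^2\le2H^2 .
\]
Given any $y_0,\dots,y_\ell\in\R^2$, let $\alpha_i,\beta_i$ be the gates \eqref{eq:gates} with $y_i$ in place of $(U^t,K^t)$. Starting from $q_\ell=0$, define backwards
\begin{equation}\label{eq:path}
\omega_i=1-(1-\alpha_i)\big(2-(1-\beta_i)(1+q_i)\big),\qquad q_{i-1}=s_i\omega_i ,
\end{equation}
and put $\Phi(y)=\gamma_t(\omega_0,\omega_0-q_0)$. The first formula in \eqref{eq:path} is \eqref{eq:linear} with $q_i$ in place of $Pw^t$, and it is affine in $q_i$. Take $y_i=X^t_{v_i}$ and condition on the first step. Induction on $v$ gives $\E q_0=(Pw^t)_v$ and $\E\omega_0=w^t_v$. Therefore
\begin{equation}\label{eq:exp}
X^{t+1}_v=X^t_v+\E Y,\qquad Y=\Phi(X^t_{v_0},\dots,X^t_{v_\ell}).
\end{equation}

All $\omega_i$ and $q_i$ lie in $[-1,1]$, so $|\Phi|\le1$. The partial derivatives of $\omega_i$ in $\alpha_i$, $\beta_i$ and $q_i$ are bounded by $2$, $2$ and $1$. So replacing $y$ by $y'$ changes each of $\omega_0$ and $q_0$ by at most $3\gamma_t^{-1}\sum_i|y_i-y_i'|$. Hence
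\begin{equation}\label{eq:lip}
|\Phi(y)-\Phi(y')|\le7\sum_i|y_i-y_i'| .
\end{equation}

\emph{Step 2: the estimator.} Let $J$ be the least integer with $2^{-J}\le\delta/(200H)$. For $0\le j\le J$, form $Y_j$ from $Y$ by replacing the $X^t_{v_i}$ with independent networks of accuracy $2^{-j}$, given by the induction hypothesis. Apply \eqref{eq:lip} and Minkowski's inequality conditionally on the path. This gives, for every $x$,
\[
(\E|Y_j-Y|^2)^{1/2}\le10H2^{-j}.
\]
Put $\Delta_0=Y_0$ and $\Delta_j=Y_j-Y_{j-1}$, where both terms use the same path. Then $\E|\Delta_j|^2\le900H^24^{-j}$. Let $\bar\Delta_j$ be the average of $6^{J-j}$ independent copies of $\Delta_j$, drawn independently for each $j$. The sum $\sum_j\bar\Delta_j$ has mean $\E Y_J$, which is within $\delta/20$ of $\E Y$. Its variance is at most
\[
900H^24^{-J}\sum_{j=0}^J(4/6)^{J-j}\le2700H^24^{-J}\le(0.3\,\delta)^2 .
\]
We add to this sum a network for $X^t_v$ of accuracy $\delta/4$.

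\emph{Step 3: the products.} The gates cost $O(1)$ neurons each. Formula \eqref{eq:path} contains two products of numbers in $[0,2]$. Replace each by Yarotsky's network, with its output clipped to $[0,2]$. The recursion is $1$-Lipschitz in $q_i$, so the errors add up along the path. Thus $\Phi$ can be computed to within $\xi=\delta/(8(J+1))$, for all $y$, with $O((\ell+1)\log((\ell+1)/\xi))$ neurons. This number has expectation $O(H^2J)$. The replacement changes $\sum_j\bar\Delta_j$ by at most $2(J+1)\xi=\delta/4$.

By \eqref{eq:exp}, the root mean square error of the resulting network is at most $(0.05+0.3+0.25+0.25)\delta<\delta$. Its expected number of neurons is at most
\[
64B^t\delta^{-3}+\sum_{j=0}^J6^{J-j}\big(2HB^t8^j+CH^2J\big)
\le64B^t\delta^{-3}+CH^2B^t8^J .
\]
Since $2^J\le400H/\delta$, this is at most $B^{t+1}\delta^{-3}$ when $C_1$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
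Suppose first that $H<\infty$, and write $f=V_{v_+}-V_{v_-}$. Take $\delta=\eps/10$ and $t=\lceil600\log(10/\eps)\rceil$, so that $\eta_t\le\eps/10$. Apply Lemma~\ref{lem:mlmc} at $v_+$ and at $v_-$, and subtract the first outputs. By Proposition~\ref{prop:iter}, the root mean square error at each $x$ is at most $4\eta_t+2\delta\le0.6\,\eps$.

By Markov's inequality, the network has at most $4B^t\delta^{-3}$ neurons with probability at least $1/2$. Conditioning on this event at most doubles the mean square error. Since $H\ge3/2$, we obtain accuracy $\eps$ with
\begin{equation}\label{eq:finite}
\log N\le C\log(1/\eps)\log H .
\end{equation}
This proves the theorem when $H\le1/\eps$.

If $H>1/\eps$, use $\F_c\subseteq\F_1$ and Proposition~\ref{prop:horizon} with $\eta=\eps/4$. Then apply \eqref{eq:finite} with horizon $64\eps^{-3}$ and accuracy $\eps/2$.
\end{proof}

\subsection{Lower Bound}

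Fix integers $k\ge1$ and $L\ge9$. Consider the binary tree of words over $\{+1,-1\}$ of length at most $kL$, with root $\varnothing$. A word whose length is a multiple of $L$ is a \emph{junction}. If a junction $u$ is not a leaf, its \emph{block} consists of the words $u\omega$ with $|\omega|<L$. Its \emph{successors} are the junctions $u\omega$ with $|\omega|=L$.

Draw independently a uniform sign $b_\varnothing$, a uniform sign $s_z$ for every word $z$, and a uniform \emph{index} $i_u\in\{1,\dots,L-1\}$ for every junction that is not a leaf. Define signs at the successors of $u$ by
\begin{equation}\label{eq:bits}
b_{u\omega}=\omega_j\,s_{u\omega_1\cdots\omega_{j-1}},\qquad
j=\begin{cases}i_u&\text{if }b_u=+1,\\ i_u+1&\text{if }b_u=-1.\end{cases}
\end{equation}
So the signs of the successors are constant below each node of level $j$, and opposite below two siblings of that level. The sign $b_u$ records whether this level is $i_u$ or the next one.

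We first show that a network can recover $b_\varnothing$ from the leaves and the indices. Let $z=u\omega$ lie in the block of $u$, where $|u|=(k-r)L$. Let $x_z=1$ if $|\omega|=i_u$, and $x_z=0$ otherwise. Given values $y_z$ at the leaves, define
\begin{equation}\label{eq:tree}
y_z=\sigma\Big(\frac{y_{z+}+y_{z-}}2-\frac{4^{1-r}}2\,x_z\Big),
\end{equation}
where $z\pm$ are the children of $z$.

\begin{lem}\label{lem:value}
If $y_z=(1+b_z)/2$ at all leaves, then $y_\varnothing=4^{-k}(1+b_\varnothing)/2$.
\end{lem}

\begin{proof}
Suppose that each successor of $u$ has value $a(1+b_{u\omega})/2$, where $a=4^{1-r}$. Away from level $i_u$, formula \eqref{eq:tree} only averages nonnegative numbers. So two siblings at level $j$ have the values $0$ and $a$ before any subtraction.

If $b_u=+1$, the subtraction takes place at level $j$ and leaves the values $0$ and $a/2$. Hence $y_u=a/4$. If $b_u=-1$, the two values are first averaged to $a/2$, and the subtraction leaves $0$. Hence $y_u=0$. The claim follows by induction on $r$.
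\end{proof}

Next, a small set of leaves that is fixed in advance says little about $b_\varnothing$.

\begin{lem}\label{lem:query}
Let $Z$ be a fixed set of leaves. Consider all the indices together with $(b_z)_{z\in Z}$. Their joint laws under $b_\varnothing=+1$ and under $b_\varnothing=-1$ have total variation distance at most $|Z|\,(2/(L-1))^k$.
\end{lem}

\begin{proof}
Call a leaf \emph{live} if it lies in $Z$. Call any other junction $u$ live if it has two live successors $u\omega$ and $u\omega'$ such that $\omega$ and $\omega'$ first differ at position $i_u$ or $i_u+1$. Whether a junction is live depends only on the indices.

Among $q$ distinct words of equal length, at most $q$ positions occur as the first difference of a pair. The index $i_u$ is independent of the indices below it. Therefore
\[
\Prob(u\text{ is live})\le\frac2{L-1}\sum_{|\omega|=L}\Prob(u\omega\text{ is live}),
\]
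and the root is live with probability at most $|Z|(2/(L-1))^k$.

Now fix the indices. It suffices to show that if $u$ is not live, then the law of the signs at the leaves of $Z$ below $u$ does not depend on $b_u$. We use induction from the leaves, where the claim is trivial. Given the signs of the successors, their subtrees are independent. By the induction hypothesis, only the signs of the live successors matter.

Group the live successors by the first $i_u-1$ letters of $\omega$. Since $u$ is not live, the members of a group share their first $i_u+1$ letters. For either value of $j$ in \eqref{eq:bits}, the signs are therefore constant on each group, and independent and uniform across groups. Their law does not depend on $b_u$.
\end{proof}

We now encode the leaves so that linear forms are little better than queries. Hiding information from linear measurements in Gaussian noise is a standard idea in lower bounds for sketching; see, for example, \cite{anpw}. Let $Y$ equal $2$ with probability $1/3$ and $-1$ with probability $2/3$. Then $\E Y=0$ and $\E|Y|^3=10/3$. For each leaf $z$ and $m=1,\dots,R$, put
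\[
\xi_{z,m}=G_{z,m}+b_zY_{z,m}.
\]
Here the $G_{z,m}$ are standard Gaussian, the $Y_{z,m}$ are copies of $Y$, and all are independent of each other and of the tree.

\begin{lem}\label{lem:sketch}
Let $M$ be a fixed matrix with $N+1$ rows, and suppose that
\begin{equation}\label{eq:small}
2304\,(N+1)^3\le\Big(\frac{L-1}2\Big)^k .
\end{equation}
Then every guess of $b_\varnothing$ based on $M\xi$ and the indices is wrong with probability at least $1/4$.
\end{lem}

\begin{proof}
Only the row space of $M$ matters, so we may assume that its rows are orthonormal. Then $MG$ is standard Gaussian, and the columns satisfy $\sum_p|M_p|^2\le N+1$. Call a coordinate $p=(z,m)$ \emph{heavy} if $|M_p|>1/(24(N+1))$, and \emph{light} otherwise. The set $Z$ of leaves that have a heavy coordinate has at most $576(N+1)^3$ elements.

Condition on all signs and indices. We apply Lindeberg's replacement argument. For a measurable $\psi$ with values in $[0,1]$, put $\tilde\psi(y)=\E\psi(y+MG)$. Differentiating the Gaussian density shows that the third derivative of $\tilde\psi$ along a vector $e$ is bounded by
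\[
|e|^3\,\E|G_0^3-3G_0|\le\sqrt6\,|e|^3 ,
\]
where $G_0$ is standard Gaussian. The variables $Y$ and $-Y$ have the same first two moments. By Taylor's formula, replacing $b_zY_p$ with $Y_p$ changes $\E\psi(M\xi)$ by at most $2\cdot\frac{\sqrt6}6\cdot\frac{10}3|M_p|^3\le3|M_p|^3$. The sum of these bounds over the light coordinates is at most $1/8$.

Hence the conditional law of $M\xi$ is within total variation distance $1/8$ of a law that depends only on $(b_z)_{z\in Z}$. By Lemma~\ref{lem:query} and \eqref{eq:small}, the laws of the whole observation under $b_\varnothing=\pm1$ are within $1/8+1/8+1/4=1/2$ of each other. The error probability is therefore at least $1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: the target.} The variables $G_0+Y$ and $G_0-Y$ have different laws. So there is a real number $t_0$ for which the two means $\mu_\pm=\E\,\sigma(G_0\pm Y-t_0)$ differ. Let $f_0$ be the value at the root of \eqref{eq:tree} when the leaves have the values
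\[
y_z=\frac1{\mu_+-\mu_-}\Big(\frac1R\sum_{m=1}^R\sigma(\xi_{z,m}-t_0)-\mu_-\Big).
\]
Given $b_z$, this has mean $(1+b_z)/2$ and variance $O(1/R)$. In \eqref{eq:tree}, the error at a node is at most the average of the errors at its children. Put $y^*=4^{-k}(1+b_\varnothing)/2$ and take $R=\lceil C\,16^k\rceil$. Lemma~\ref{lem:value} and Chebyshev's inequality give
\begin{equation}\label{eq:close}
\Prob\big(|f_0-y^*|\ge4^{-k}/4\big)\le1/100 .
\end{equation}

There are $R2^{kL}$ variables $\xi_p$. So for some $1\le T\le C\sqrt{kL}$, the event $\max_p|\xi_p|\le T$ has probability at least $99/100$. The input $x$ consists of the numbers $x_z$ and $\frac12+\xi_p/(2T)$. Let $\D$ be its law conditioned on that event. Then $\D$ is supported in $[0,1]^d$, and $\log d\le CkL$.

As a function of $x$, each leaf value has weighted path norm $O(T)$. Each level of \eqref{eq:tree} adds at most $1/2$ to the norm and then multiplies it by $c$. Hence $f=f_0/Q_0$ lies in $\F_c$ for $Q_0=CkL\,c^{kL}$. Since $f_0\ge0$, the values of $f$ lie in $[0,1]$.

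\emph{Step 2: the error.} Suppose that \eqref{eq:small} holds, and let $\tilde f$ be a function of $N+1$ affine forms in $x$. It is then a function of the indices and of some $M\xi$. Guess $b_\varnothing$ by comparing $Q_0\tilde f$ with $4^{-k}/2$. By Lemma~\ref{lem:sketch}, before conditioning we have $|Q_0\tilde f-y^*|\ge4^{-k}/2$ with probability at least $1/4$. By \eqref{eq:close}, the event $|Q_0\tilde f-f_0|\ge4^{-k}/4$ has probability at least $1/4-2/100>1/5$ under $\D$. Therefore
\begin{equation}\label{eq:err}
\|\tilde f-f\|_{L^2(\D)}\ge\frac{4^{-k}}{10\,Q_0}.
\end{equation}

\emph{Step 3: the parameters.} Put $H'=\min\{H,1/\eps\}$ and $L=\max\{9,\lceil\sqrt{H'}\rceil\}$, so that $L\le9\eps^{-1/2}$. If $L=9$, then $c^L\le3^9$. If $L>9$, then $L\le H-1$ and $c^L=(1+\frac1{H-1})^L\le e$. In both cases the right side of \eqref{eq:err} is at least $C_2^{-k}/L$ for an absolute constant $C_2>1$.

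Take $k=\lfloor\log(1/\eps)/(4\log C_2)\rfloor$. For small $\eps$ we have $C_2^{-k}/L\ge\eps^{3/4}/9>\eps$, and also $\log d\le C/\eps$. So if $\|\tilde f-f\|_{L^2(\D)}\le\eps$, then \eqref{eq:small} fails. Since $(L-1)/2\ge\sqrt L$, this gives $2304(N+1)^3>L^{k/2}$. For small $\eps$ we conclude that
\[
\log N\ge\frac k7\log L\ge\frac k{14}\log H'\ge\Lambda_c(\eps)/C. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
The number $r=r_c(N)$ satisfies $r\min\{r,\log H\}=\log N$. Hence $\Lambda_c(e^{-sr})$ is at most $s\log N$ for $s\le1$, and at least $s\log N$ for $s\ge1$. Apply Theorem~\ref{thm:upper} with a small constant $s$ and Theorem~\ref{thm:lower} with a large one. Their conditions on $\eps$ hold for $N\ge N_0$, because $r\ge\sqrt{\log N}$.
\end{proof}

\subsection{Rademacher Complexity and A Priori Estimate}

The next lemma follows the exponential moment method of Golowich, Rakhlin and Shamir~\cite{grs}.

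\begin{lem}\label{lem:rad}
For $c\ge1$ and every sample $S\subseteq\Omega$ of size $n$,
\[
\Rad_S(\F_c)\lesssim\min\big\{\sqrt{H/n},\ n^{-1/5}\big\}+\sqrt{\log(2d)/n}.
\]
\end{lem}

\begin{proof}
Let $c>1$. Let $\F^0$ be the symmetric convex hull of $x_0,\dots,x_d$, and let $\F^{l+1}$ be the symmetric convex hull of $\F^0\cup\sigma(\F^l)/c$. These sets increase, and their union is $\F_c$ by Proposition~\ref{prop:normal}. For $\lambda>0$ put
\[
M_l=\E\exp\Big(\lambda\sup_{f\in\F^l}\sum_i\tau_if(x^{(i)})\Big),\qquad D=(2d+2)e^{\lambda^2n/2}.
\]
Then $M_0\le D$. The contraction inequality \cite[(4.20)]{lt} states that $\E F(\sup_t\sum_i\tau_i\sigma(t_i))\le\E F(\sup_t\sum_i\tau_it_i)$ when $F$ is convex and increasing and $t$ ranges over a bounded set. Together with Jensen's inequality it gives
\[
M_{l+1}\le D+2M_l^{1/c}=D+2M_l^{1-1/H}.
\]
By induction $M_l\le4^HD$ for all $l$. Taking logarithms and optimizing $\lambda$ yields
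\begin{equation}\label{eq:rad}
\Rad_S(\F_c)\le\sqrt{2\big(H\log4+\log(2d+2)\big)/n}.
\end{equation}
For the bound with $n^{-1/5}$, use $\F_c\subseteq\F_1$ and combine \eqref{eq:rad} with Proposition~\ref{prop:horizon} for $\eta=n^{-1/5}/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:apriori}]
The function $\hat f$ exists because $f^*\in Q\overline\F_c$. The loss lies in $[0,\frac12]$ and is $1$-Lipschitz in $f(x)$. The standard Rademacher bound \cite[Theorem 26.5 and Lemma 26.9]{ssbd} gives, with probability at least $1-\delta$,
\[
R_\D(\hat f)\le R_S(\hat f)+2Q\sup_{S'}\Rad_{S'}(\F_c)+C\sqrt{\log(2/\delta)/n}.
\]
Moreover $R_\D(\tilde f)\le2R_\D(\hat f)+\|\tilde f-\hat f\|^2_{L^2(\D)}$. Apply Theorem~\ref{thm:upper} to $\hat f/Q$, with $\eps$ chosen as in the proof of Corollary~\ref{cor:rate}. The last term then has expectation at most $Q^2e^{-r_c(N)/C}$. Lemma~\ref{lem:rad} completes the proof.
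\end{proof}

\subsection{Applications to DenseNet}

In the DenseNet of \cite{llm}, the state starts as a linear image of the input, of dimension larger than that of the input. Block $l$ applies $lm$ neurons to the state and appends linear combinations of their outputs. The output is a linear function of the final state.

\begin{cor}[A priori estimate for DenseNet]
The network in Theorem~\ref{thm:apriori} can be taken to be a DenseNet with $N$ blocks. For $m=1$, its approximation rate on $\F_c$ in terms of $N_{\mathrm{non}}$ is optimal among all architectures, up to the constant in the exponent.
\end{cor}

\begin{proof}
Let the initial state contain $x$, and let block $v$ append the neuron $h_v$. This realizes every network \eqref{eq:net}. For $m=1$ we have $N_{\mathrm{non}}=N(N+1)/2\le N^2$, so $r_c(N_{\mathrm{non}})\le2r_c(N)$. Now apply Corollary~\ref{cor:rate}.
\end{proof}

\begin{rmk}
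A network with $L\ge1$ hidden layers and ordinary path norm at most one has $\|\theta\|_c\le e$ for $c=1+1/L$. By Theorem~\ref{thm:upper}, it can be approximated to accuracy $\eps\le1/2$ with $(1/\eps)^{O(\log(L+1))}$ neurons. The exponent in \cite{ew} is linear in $L$, although the approximant there keeps the depth and the norm of the target.
\end{rmk}

\section{Conclusion}\label{sec:concl}

We have determined, up to the constant in the exponent, the dimension-free approximation rate for the unit ball of the weighted path norm over all DAGs. The rate is polynomial exactly when the weight $c$ exceeds one, and DenseNet attains it. This extends the a priori estimates of \cite{emwang,llm} from Barron functions to the whole hypothesis space. It also shows where the weight is needed. For $c=1$ the estimation error still decays polynomially in $n$, but the approximation error does not decay polynomially in $N$.

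Three points are left open. First, we do not find the exact exponent for a given $c$. Our constants are large, and for Barron targets the rate $1/N$ of \cite{llm} is better. Second, Theorem~\ref{thm:lower} rules out, for $c=1$, a size polynomial in $\log d$ and $1/\eps$, but not a size polynomial in $d$ and $1/\eps$. Third, our compression does not preserve the path norm. This is why the estimator in Theorem~\ref{thm:apriori} first fits and then compresses, instead of minimizing a regularized risk over one fixed architecture.

\appendix

\section{Properties of the Normal Form and the Iteration}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:normal}]
Neurons with $\pi_v=0$ vanish identically, and we delete them. Put $V_v=c\,h_v/\pi_v$. By positive homogeneity, \eqref{eq:normal} holds with input weights $cA_v/\pi_v$ and with $P_{vu}=W_{vu}\pi_u/\pi_v$. The condition on each row is then the definition of $\pi_v$. The output weights become $b_v\pi_v/c$, which gives the condition on $a$ and $b$. By that condition, $\sigma(f)$ and $\sigma(-f)$ may be appended as two more neurons $v_+$ and $v_-$.
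\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:horizon}]
We apply each activation only with a suitable probability, as in optimal stopping with random exercise times. Use the normal form with $c=1$, and put
\[
e=\one-|P|\one,\qquad r=e+P^-\one=\one-P^+\one,\qquad p=\min\{1,r/\eta\}.
\]
Note that $|g|\le e$. Let $m$ solve $m=e+P^+m$. By induction, $V\le m\le\one$. Call $v$ \emph{small} if $m_v\le\eta$. For $0<\lambda\le1$, define $Y^\lambda_v=0$ if $v$ is small, and otherwise
\[
Y^\lambda_v=(1-p_v)Z_v+\lambda p_v\sigma(Z_v),\qquad Z=g+PY^\lambda .
\]
By induction $Y^\lambda_v\in\F_{1/\lambda}$, and $|Y^\lambda_v|,|Z_v|\le1$.

\emph{The case $\lambda=1$.} We show by induction that $Y^1_v\ge-\eta$ and $|Y^1_v-V_v|\le\eta$. This is clear if $v$ is small. Otherwise let $Z^*=g+PV$. The induction hypothesis gives $|Z_v-Z^*_v|\le\eta$ and $Z_v\ge-r_v-\eta$.

If $Z_v\ge0$, then $Y^1_v=\sigma(Z_v)$ and both claims hold. Let $Z_v<0$. Then $Y^1_v=(1-p_v)Z_v$ lies in $[-\eta,0]$, because $(1-p_v)(r_v+\eta)\le\eta$. If $Z^*_v\le0$, then $V_v=0$ and we are done. If $Z^*_v>0$, then $Z_v\le Y^1_v\le V_v=Z_v^*$, and we are done again.

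\emph{The case $\lambda=1-\eta^3$.} Put $D=|Y^\lambda-Y^1|$ and $\phi=\one+(\one-m)/\eta$. At small neurons $D_v=0$. At the others, $\phi_v\le1/\eta$ and
\[
D_v\le(1-\lambda)p_v+(|P|D)_v\le\eta^2r_v+(P^+D)_v+(P^-D)_v .
\]
From $P^+\one=\one-r$ and $P^+m=m-e$ we get the identity $r+P^+\phi+P^-\one/\eta=\phi$. So if $D\le\min\{\eta^2\phi,\eta\}$ at all earlier neurons, then the same holds at $v$. Hence $|Y^\lambda-V|\le2\eta$.

The function $a\cdot x+b\cdot Y^\lambda$ lies in $\F_{1/\lambda}$ and is within $2\eta$ of $f$. The horizon of $1/\lambda$ is $1/(1-\lambda)=\eta^{-3}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:iter}]
By \eqref{eq:update}, $K^t=U^t-g-PU^t$ for all $t$. So the error $E^t=U^t-V$ satisfies
\begin{equation}\label{eq:E}
E^t=PE^t+K^t-K^* .
\end{equation}

\emph{Step 1: invariants.} By \eqref{eq:linear}, $w^t_v$ is a convex combination of $1$, $-1$ and $(Pw^t)_v$. Hence $\|w^t\|_\infty\le1$. We claim that
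\begin{equation}\label{eq:inv}
K^t\ge0,\qquad U^t\ge-\eta_t .
\end{equation}
Both hold for $t=0$. Dropping the index $t$, we have
\[
w-Pw=\alpha(1-Pw)-(1-\alpha)\beta(1+Pw)\ge-2\beta .
\]
So $K^{t+1}\ge K^t-2\gamma_t\beta^t\ge0$. If $U^t_v\le-\eta_t+2\gamma_t$, then $\alpha^t_v=1$ and $w^t_v=1$. Otherwise $U^t_v$ falls by at most $\gamma_t$. In both cases $U^{t+1}_v\ge-\eta_t+\gamma_t\ge-\eta_{t+1}$. This proves \eqref{eq:inv}.

We also have
\begin{equation}\label{eq:decay}
K^{t+1}_v\le K^t_v\exp\big(-(1+w^t_v)/2\big)\qquad\text{whenever }\alpha^t_v=0 .
\end{equation}
Indeed, at such a neuron $K^{t+1}=K^t-\gamma_t\beta(1+Pw)$ and $1+w=(1-\beta)(1+Pw)$. If $\beta=1$, then $w=-1$ and \eqref{eq:decay} is clear. If $\beta<1$, then $\gamma_t\beta=K^t/2$, and so $K^{t+1}\le K^t(1-(1+w)/2)$.

\emph{Step 2: the induction.} Put $\kappa_t=K^*/(2\eta_t)$ and
\[
\mathcal L_t=I+\operatorname{diag}(\kappa_t)-|P|,\qquad \mathcal G_t=\mathcal L_t^{-1}.
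\]
The matrix $\mathcal L_t$ is triangular, with a positive diagonal and nonpositive entries elsewhere. Hence $\mathcal G_t$ has nonnegative entries, and they are nonincreasing in $t$. Since $\mathcal L_t\one\ge\kappa_t$, we have $\mathcal G_t\kappa_t\le\one$. We prove by induction on $t$ that
\begin{equation}\label{eq:ind}
|E^t|\le2\eta_t\qquad\text{and}\qquad \mathcal G_tK^t\le13\,\eta_t .
\end{equation}
This holds for $t=0$. Let $t\ge1$, and assume it for all smaller indices. Then $|E^t|\le2\eta_{t-1}+\gamma_{t-1}\le3\eta_t$.

\emph{Step 3: little residual lies far above the floor.} Let $S_v=K^t_v$ if $U^t_v>-\eta_t/2$, and $S_v=0$ otherwise. We show that
\begin{equation}\label{eq:S}
\mathcal G_tS\le\eta_t .
\end{equation}
Suppose that $S_v>0$. By \eqref{eq:decay} and $K^0=0$, there is a last $j<t$ with $\alpha^j_v>0$. Put $\ell=t-1-j$. By \eqref{eq:decay},
\[
K^t_v\le e^{-\Sigma}K^{t-\ell}_v,\qquad \Sigma=\frac12\sum_{i=j+1}^{t-1}(1+w^i_v).
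\]
We bound $\Sigma$ from below in two ways.

First, $U^{j+1}_v<-\eta_j+4\gamma_j=-96\gamma_j$, while $U^t_v>-\eta_t/2\ge-50\gamma_j$. Step $i$ raises $U_v$ by $\gamma_iw^i_v\le\gamma_j(1+w^i_v)/2$. Hence $\Sigma\ge46$. In particular $\ell\ge1$.

Second, the numbers $z_i=E^i_v/\gamma_i$ satisfy $|z_i|\le300$ for $i\le t$, and $w^i_v=z_{i+1}-z_i-z_{i+1}/600$. Summing gives $\sum_iw^i_v\ge-600-\ell/2$. Hence $\Sigma\ge\ell/4-300$.

Averaging the two bounds with weights $12/13$ and $1/13$ gives $\Sigma\ge19+\ell/52$. Therefore $S\le\sum_{\ell=1}^{t-1}e^{-19-\ell/52}K^{t-\ell}$ at every neuron. Since $\mathcal G_t\le\mathcal G_{t-\ell}$, the induction hypothesis yields
\[
\mathcal G_tS\le13\,\eta_t\,e^{-19}\sum_{\ell\ge1}e^{-\ell/52}\Big(\frac{600}{599}\Big)^{\ell}\le13\cdot60\,e^{-19}\eta_t\le\eta_t .
\]

\emph{Step 4: the error.} From now on we drop the index $t$. Put $y=\sigma(|E|-\eta)$, so that $y\le2\eta$ and $|PE|\le\eta+|P|y$. We check that $\mathcal Ly\le S$ at each neuron $v$.
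\begin{itemize}
\item If $y_v=0$, then $(\mathcal Ly)_v\le0$.
\item If $E_v>\eta$, then $U_v>0$, so $K_v=S_v$. By \eqref{eq:E}, $y_v+K^*_v\le(|P|y)_v+S_v$. It remains to note that $\kappa_vy_v\le K^*_v$.
\item If $E_v<-\eta$, then $V_v>0$ by \eqref{eq:inv}, so $K^*_v=\kappa_v=0$. By \eqref{eq:E} and $K\ge0$, we get $y_v\le(|P|y)_v$.
\end{itemize}
Hence $y\le\mathcal GS\le\eta$. This is the first part of \eqref{eq:ind}.

\emph{Step 5: the total residual.} The row sums of $|P|$ are at most one. By the Cauchy--Schwarz inequality and \eqref{eq:E},
\[
|P|(E^2)\ge(PE)^2=(E-K+K^*)^2\ge E^2-2EK+2EK^* .
\]
Where $U\le-\eta/2$, we have $E\le-\eta/2$ and so $-2EK\ge\eta K$. Elsewhere $K=S$, and $-2EK\ge-4\eta S=\eta K-5\eta S$ by Step 4. Since $VK^*=0$, we also have $2EK^*=2UK^*\ge-4\eta^2\kappa$. Combining these bounds,
\[
\eta K\le|P|(E^2)-E^2+5\eta S+4\eta^2\kappa\le-\mathcal L(E^2)+5\eta S+8\eta^2\kappa .
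\]
Apply $\mathcal G$, and use \eqref{eq:S} and $\mathcal G\kappa\le\one$. This gives $\mathcal GK\le13\eta$, which completes the induction.
\end{proof}

\end{document}
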